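# Minimum Communication Cost Placement Is Quasi-NP-Hard to Approximate Within 2 − o(1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

To evaluate a query inside a sensor network, each vertex of its expression DAG must be assigned to one of its candidate nodes. The minimum communication cost placement (MCP) problem asks for the assignment that communicates the least data. Kalpakis and Tang state that this problem is MAX SNP-hard for trees of height 1 with unit cost edges. With explicitly listed candidate sets, however, trees are solvable in polynomial time.

We show that DAGs of height 1 with several roots and unit cost edges are nearly as hard to approximate as general instances, for which a 2-approximation is known. There is a constant $c$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, no polynomial-time algorithm achieves the ratio $2-c\log\log\log n/\log\log n$ on such instances of size $n$. The bound carries over to uniform metric labeling. To our knowledge, the best earlier bound for either problem is $2-\varepsilon$ for fixed $\varepsilon>0$, and it relies on the Unique Games Theorem. Our proof uses only the PCP theorem and parallel repetition.

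*Key words:* operator placement, constrained partitioning, uniform metric labeling, hardness of approximation

## 1. Introduction

Communication consumes much of the energy of a wireless sensor network, so the cost of a long-running query depends on where its operators are evaluated. Kalpakis and Tang [10] model a query by a *guest* DAG in which each vertex has a set of candidate *hosts*. An edge incurs its cost when its ends are placed at different hosts. Minimizing the total cost is the MCP problem, which they also formulate as the equivalent minimum cost constrained partitioning (MCCP) problem.

Theorem 1 of [10] states that MCCP is NP-hard, and in fact MAX SNP-hard, for trees of height 1 with unit cost edges. The restriction to trees cannot be kept: with explicit candidate sets, it would imply P = NP (section 4.1). We keep height 1 and unit costs, and let the DAG have several roots. Such a guest describes several one-operator queries that share operands.

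MAX SNP-hardness excludes only some ratio above 1, while Kleinberg and Tardos [12] achieve ratio 2. Every constant below 2 is now excluded by combining Manokaran et al. [13] with the recent Unique Games Theorem [14]. These results leave room for an algorithm with ratio $2-1/\log\log\log n$, or even $2-1/\sqrt{\log\log n}$. We rule out both, assuming that NP has no quasi-polynomial time algorithms.

Our contributions concern DAGs of height 1 with unit cost edges, several roots, and an unbounded number of hosts:

- We give a reduction from 3SAT that, for every integer $h\ge2$, produces a gap of $2-16/(h+7)$ in time $N^{h^{O(h)}}$.
- We deduce that no polynomial-time algorithm has ratio $2-c\log\log\log n/\log\log n$, for a suitable constant $c$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$. This is our main result.
- With $h$ constant, we obtain a short proof of NP-hardness within $2-\varepsilon$ that does not use unique games.

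Section 2 discusses earlier work and section 3 fixes notation. Section 4 treats trees and then gives the reduction and its analysis. Section 5 concludes.

## 2. Related work

Dahlhaus et al. [6] prove that multiterminal cut is MAX SNP-hard with three terminals. This is the case of MCCP in which each vertex is free or pinned, so their result gives MAX SNP-hardness for general guests. Their isolation heuristic exploits the fact that a cut edge lies on the boundaries of two parts. The same double counting is the source of our factor 2.

Kleinberg and Tardos [12] study uniform metric labeling, where a labeling pays an assignment cost at each vertex and the weight of each edge whose ends have different labels. MCCP is the case with assignment costs in $\{0,\infty\}$. They give a 2-approximation based on a linear program whose integrality gap tends to 2.

Manokaran et al. [13] turn such integrality gaps into hardness results under Khot's Unique Games Conjecture [11], a proof of which was released by OpenAI in 2026 [14]. The resulting NP-hardness within $2-\varepsilon$ is the closest earlier result. It needs only a constant number of labels for each $\varepsilon$, whereas our instances have many hosts. On the other hand, the theorem of [14] is stated for fixed errors, while our reduction lets $\varepsilon$ decrease with the input size at an explicit rate.

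Chuzhoy and Naor [5] prove super-constant hardness for general metric labeling, and Chen and Zhu [4] obtain nearly logarithmic hardness for 0-extension from unique games. These bounds require non-uniform metrics and do not apply to MCCP.

Several of our tools are borrowed. Our random tables are points of the biased cube used by Dinur and Safra [7] for the long code of Bellare et al. [2]. Expressing soundness as disagreement between provers goes back at least to Feige [8]. Lemma 6 is a hybrid argument, and Lemma 7 uses the collision estimate behind the leftover hash lemma [9]. The new part is the construction, which arranges the tables along a decision tree and gives each outcome of the tree its own view of a projection game.

## 3. Preliminaries

### 3.1. Common definitions and notations

An MCCP instance $\langle G,f\rangle$ consists of a graph $G$ with nonnegative edge weights, a set $U$ of hosts, and a nonempty, explicitly listed candidate set $f(x)\subseteq U$ for each vertex $x$. Its size is $n=|V[G]|+|E[G]|+|U|$. A vertex is *free* if $f(x)=U$ and *pinned* if $|f(x)|=1$.

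A *placement* is a map $F$ with $F(x)\in f(x)$ for all $x$. It *cuts* the edges whose ends receive different hosts, and its cost is their total weight. We write OPT for the minimum cost. Equivalently, OPT is the least weight of an edge set whose removal leaves a common candidate in each component, which is the definition in [10]. Edge directions do not affect the cost.

For binary words, $v\preceq u$ means that $v$ is a prefix of $u$, and $v\prec u$ that it is a proper prefix. We write $\mathbb F_p$ for the field of prime order $p$. Logarithms are to base 2.

### 3.2. Projection games

A *projection game* consists of a bipartite graph $(A,B,E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{ab}:\Sigma\to\Gamma$ for each edge $ab$. A labeling $\sigma$ maps $A$ to $\Sigma$ and $B$ to $\Gamma$. It satisfies $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

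Our reduction uses one external result. It follows from the PCP theorem [1] and the parallel repetition theorem [15], applied to the regular formulas of [8].

**Fact 1.** *Given a 3SAT formula of size $N\ge2$ and an integer $k\ge1$, one can construct in time $N^{O(k)}$ a projection game on a biregular graph with $|\Sigma|,|\Gamma|\le2^{O(k)}$. Its value is 1 if the formula is satisfiable, and at most $2^{-k}$ otherwise.*

Suppose such a game has value at most $\delta$. Let $b\in B$ be uniform, and let $a_1,a_2$ be independent uniform neighbors of $b$. Then every $X:A\to\Sigma$ satisfies

$$\Pr\big[\pi_{a_1b}(X(a_1))=\pi_{a_2b}(X(a_2))\big]\le\delta. \tag{1}$$

Indeed, label $A$ by $X$, and label each $b$ by the projection from a random neighbor. The left side of (1) is the expected fraction of satisfied edges.

## 4. Complexity of the Minimum communication Cost Placement (MCP) problem

### 4.1. Trees

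The following dynamic program is standard in task assignment [3].

**Lemma 1.** *MCCP on trees can be solved in polynomial time.*

*Proof.* Root the tree. Let $c(x,\lambda)$ be the least cost of the subtree of $x$ when $x$ is placed at $\lambda$. This is $\infty$ if $\lambda\notin f(x)$. Otherwise, with $w$ denoting edge weights,

$$c(x,\lambda)=\sum_{x'\text{ child of }x}\min\Big\{c(x',\lambda),\ w_{xx'}+\min_{\lambda'}c(x',\lambda')\Big\}.$$

Evaluate these quantities from the leaves upward and minimize at the root. ■

The error in the proof of Theorem 1 of [10] lies in its Lemma 6, a reduction from $K$-HITTING SET on a ground set $V$. There the leaves of a star are the elements of $V$, and each candidate of a leaf is a set of at most $K$ elements containing that leaf. No $K+1$ leaves share a candidate, so every feasible cut has at least $|V|-K$ edges. For $K=2$ and the sets $\{1,2\},\{1,3\},\{1,4\}$, there is a hitting set of size 1 but no feasible cut of size 1.

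### 4.2. The construction

We first build a weighted instance. Weights are removed in section 4.5. Fix an integer $h\ge2$ and put $q=1/h$.

**Tests and outcomes.** Give the letter 0 weight $q$ and the letter 1 weight $1-q$. The weight $\mathrm{wt}(v)$ of a binary word is the sum of the weights of its letters. A *test* is a word of weight less than $h$. An *outcome* is a word of weight at least $h$ whose proper prefixes are all tests. The tests and outcomes are the internal vertices and the leaves of a finite binary tree. Let $t$ be its number of vertices.

**Lemma 2.** *Every outcome $u$ has $h\le\mathrm{wt}(u)<h+1$ and length at most $h^2$. Moreover, $t\le h^{O(h)}$.*

*Proof.* An outcome is a test followed by one letter of weight less than 1. Each letter weighs at least $1/h$, so a test has length less than $h^2$. Each 1 weighs at least $1/2$, so a word in the tree has at most $2h+2$ ones. A word is determined by its length and the positions of its ones. Hence $t\le(h^2+1)^{2h+3}$. ■

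Apply Fact 1 with $k=\lceil2\log t\rceil$, so that an unsatisfiable formula gives a game of value at most $t^{-2}$. Let $p$ be the least prime with $p\ge\max\{|\Gamma|,t^2\}$, and identify $\Gamma$ with a subset of $\mathbb F_p$. Then $|\Sigma|,p\le t^{O(1)}$.

**Guest vertices.** A *link* is a tuple $(a,b,a',m)$ with $ab,a'b\in E$ and $m\in\mathbb F_p$. We call $a$ its *first* vertex and $a'$ its *second* vertex, and we allow $a=a'$. In a uniformly random link, $b$ is uniform, $a$ and $a'$ are independent uniform neighbors of $b$, and $m$ is uniform and independent of the rest.

For each test $v$, list the outcomes with prefix $v0$ as $u_{v,1},\dots,u_{v,\ell_v}$. Note that $1\le\ell_v<t$. A *state* $s$ specifies, for every test $v$,

- a *row* of links in positions $0,1,\dots,\ell_v$, and
- a *table* $z_v:\mathbb F_p\to\{0,1\}$.

The guest vertices are the states. Let $\mu$ be the distribution on states in which all links and table entries are independent, links are uniform, and each table entry is 1 with probability $q$. In all probabilities and expectations below, $s$ is drawn from $\mu$.

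In the row of $v$, the outcome $u_{v,i}$ *sees* the first vertex of each link in a position $j<i$, and the second vertex of each link in a position $j\ge i$. The *view* of an outcome $u$ in $s$ is the set of vertices of $A$ that it sees in the rows of all tests $v$ with $v0\preceq u$. A view has at most $t^2$ elements.

**Hosts and candidates.** A host is a triple $\lambda=(u,\alpha,\beta)$, where

- $u$ is an outcome,
- $\alpha$ maps a subset of $A$ of size at most $t^2$ to $\Sigma$, and
- $\beta$ gives an element $\beta_v\in\mathbb F_p$ for each test $v$ with $v1\preceq u$.

Suppose the domain of $\alpha$ is the view of $u$ in $s$. For each test $v\prec u$, define the *address*

$$\mathrm{addr}_v(\lambda,s)=\begin{cases}\beta_v&\text{if }v1\preceq u,\\[2pt] \displaystyle\sum_{j=0}^{\ell_v}m_j\,\pi_{\hat a_jb_j}\big(\alpha(\hat a_j)\big)&\text{if }v0\preceq u.\end{cases} \tag{2}$$

Here $b_j$ and $m_j$ belong to the link in position $j$ of the row of $v$, and $\hat a_j$ is the vertex of that link seen by $u$. Addresses lie in $\mathbb F_p$ and do not depend on the tables.

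The host $\lambda$ is a *candidate* of $s$ if the domain of $\alpha$ is the view of $u$ in $s$ and, for every test $v\prec u$, the entry $z_v(\mathrm{addr}_v(\lambda,s))$ equals the letter following $v$ in $u$.

Every state has a candidate. Start at the empty word. At a test $v$, if $z_v$ has an entry equal to 1, let $\beta_v$ be its index and go to $v1$. Otherwise go to $v0$. On reaching an outcome, choose any $\alpha$ on its view.

**Moves.** We use three operations on states.

- For a test $v$, $\mathrm{head}_v$ replaces the link in position 0 of the row of $v$ by a uniform link with the same first vertex.
- For a test $v$, $\mathrm{tail}_v$ takes the link $(a,b,a',m)$ in position $\ell_v$ of the row of $v$ and replaces $a$ by a uniform neighbor of $b$.
- For an outcome $u$, $\mathrm{swap}_u$ acts on the rows of all tests $v$ with $v0\preceq u$. If $u=u_{v,i}$, it exchanges the links in positions $i-1$ and $i$ of the row of $v$.

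Each move preserves $\mu$, and no move reads or changes a table.

**Guest edges.** Write $s[v,y]$ for the state obtained from $s$ by setting $z_v(y)$ to 1. Whenever $z_v(y)=0$ in $s$, join $s$ and $s[v,y]$ by a *table edge of $v$* with weight

$$q\,\mu(s)=(1-q)\,\mu(s[v,y]). \tag{3}$$

For each test $v$ and each ordered pair of states $(s,s')$, join $s$ and $s'$ by a *head edge* and a *tail edge*. The head edge has weight $q\mu(s)$ times the probability that $\mathrm{head}_v$ takes $s$ to $s'$. The tail edge has weight $\mu(s)$ times the probability that $\mathrm{tail}_v$ takes $s$ to $s'$. Finally, for each outcome $u$ and state $s$, join $s$ and $\mathrm{swap}_u(s)$ by a *swap edge* of weight $\mu(s)$. We keep parallel edges and discard loops.

The cost of a placement $F$ is therefore $C_{\rm table}+C_{\rm head}+C_{\rm tail}+C_{\rm swap}$, where $C_{\rm table}$ is the weight of the cut table edges and

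$$\begin{aligned}
C_{\rm head}&=q\sum_v\Pr[F(\mathrm{head}_v(s))\ne F(s)],\\
C_{\rm tail}&=\sum_v\Pr[F(\mathrm{tail}_v(s))\ne F(s)],\\
C_{\rm swap}&=\sum_u\Pr[F(\mathrm{swap}_u(s))\ne F(s)].
\end{aligned}$$

The analysis runs as follows. The candidate sets force table edges of total weight at least $h$ to be cut, where an edge counts twice if both of its ends force it. A satisfying labeling makes the ends agree, and so halves this cost. When the game has small value, almost all of the weight saved in this way must be paid on the other three kinds of edges.

### 4.3. Satisfiable formulas

**Lemma 3.** *If the game has value 1, some placement has cost at most $(h+7)/2$.*

*Proof.* Let $\sigma$ satisfy every edge. For a test $v$, put $g_v(s)=\sum_j m_j\sigma(b_j)$, summing over the row of $v$. Start at the empty word, and at each test $v$ append the letter $z_v(g_v(s))$. Let $u(s)$ be the outcome reached.

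Set $F(s)=(u(s),\alpha,\beta)$, where $\alpha$ is the restriction of $\sigma$ to the view of $u(s)$ and $\beta_v=g_v(s)$. Both the first and the second vertex of a link project to $\sigma(b)$. Hence both cases of (2) equal $g_v(s)$, and $F(s)$ is a candidate of $s$.

Let $P_v=\Pr[v\prec u(s)]$. The event $v\prec u(s)$ and the value $g_v(s)$ are determined by the links and the tables other than $z_v$. Thus $\Pr[v0\preceq u(s)]=(1-q)P_v$ and $\Pr[v1\preceq u(s)]=qP_v$. By Lemma 2,

$$2q(1-q)\sum_vP_v=\mathbb E[\mathrm{wt}(u(s))]<h+1,\qquad \sum_vP_v\le h^2. \tag{4}$$

*Table edges.* The edge from $s$ to $s[v,y]$ is cut only if $v0\preceq u(s)$ and $y=g_v(s)$. By (4), $C_{\rm table}\le q(1-q)\sum_vP_v<(h+1)/2$.

*Head edges.* In position 0, only the first vertex is ever seen. So $\mathrm{head}_v$ changes no view, and it changes no $g_{v'}$ with $v'\ne v$. It can change $F(s)$ only if $v\prec u(s)$ and $z_v$ is 1 at the old or the new value of $g_v$. This has probability at most $2qP_v$. Hence $C_{\rm head}\le2q^2h^2=2$.

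*Tail edges.* In position $\ell_v$, only the second vertex is ever seen. So $\mathrm{tail}_v$ changes no view and no $g_{v'}$, and $C_{\rm tail}=0$.

*Swap edges.* The move $\mathrm{swap}_u$ preserves every sum $g_v$, and hence $u(s)$. It also preserves the view of every outcome other than $u$. Indeed, if $u=u_{v,i}$ and $i'\ne i$, then the positions $i-1$ and $i$ are either both less than $i'$ or both at least $i'$. Thus $F(s)$ changes only if $u(s)=u$, and $C_{\rm swap}\le\sum_u\Pr[u(s)=u]=1$.

The total is at most $(h+1)/2+3$. ■

### 4.4. Unsatisfiable formulas

Fix an arbitrary placement $F$. For $e\in\{0,1\}$, say that $s$ *turns $e$ at $v$* if $ve$ is a prefix of the outcome of $F(s)$. Define

$$Y_v(s)=\{y\in\mathbb F_p:\ z_v(y)=0\text{ in }s,\ \ s[v,y]\text{ turns 1 at }v,\ \text{ and }F(s[v,y])\text{ has }\beta_v=y\}.$$

Let $\mathcal E_v$ be the event that $s$ turns 0 at $v$ and $\mathrm{addr}_v(F(s),s)\in Y_v(s)$.

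First, we count the table edges that must be cut.

**Lemma 4.** $C_{\rm table}\ge h-q\sum_v\Pr[\mathcal E_v]$.

*Proof.* For each proper prefix $v$ of the outcome of $F(s)$, let $s$ *mark* the incident table edge that flips the entry $z_v(\mathrm{addr}_v(F(s),s))$. Flipping this entry leaves the address unchanged, so $F(s)$ is not a candidate of the other end. Every marked edge is therefore cut.

By (3), the marked edge has weight $q\mu(s)$ if $s$ turns 0 at $v$, and $(1-q)\mu(s)$ if $s$ turns 1 at $v$. The edges marked by $s$ thus weigh $\mu(s)$ times the weight of its outcome, which is at least $h\mu(s)$. Summing over $s$ gives at least $h$.

An edge is marked at most once by each end. The edge from $s$ to $s[v,y]$ is marked by $s[v,y]$ exactly when $y\in Y_v(s)$. Hence the table edges of $v$ marked by both ends have total weight $q\Pr[\mathcal E_v]$. Subtracting these weights proves the lemma. ■

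Second, we record a change of variables.

**Lemma 5.** *For every test $v$ and every real function $\varphi$ on states,*

$$q\,\mathbb E\Big[\sum_{y\in Y_v(s)}\varphi(s[v,y])\Big]=(1-q)\,\mathbb E\big[\mathbf 1\{s\text{ turns 1 at }v\}\,\varphi(s)\big].$$

*In particular, $\mathbb E|Y_v(s)|\le h$.*

*Proof.* The map $(s,y)\mapsto s[v,y]$ is a bijection from the pairs with $y\in Y_v(s)$ to the states that turn 1 at $v$. Its inverse reads $y=\beta_v$ from the host and clears the entry $z_v(y)$, which is 1 because the host is a candidate. The identity now follows from (3). For the last claim, take $\varphi=1$. ■

Third, we use the swap and tail edges to remove the dependence of $Y_v$ on one vertex of $A$. Given $v$ and $s$, put

$$s_0=s,\qquad s_i=\mathrm{swap}_{u_{v,i}}(s_{i-1})\quad(1\le i\le\ell_v),\qquad s^*_v=\mathrm{tail}_v(s_{\ell_v}). \tag{5}$$

These moves carry the link in position 0 of the row of $v$ to position $\ell_v$, and then resample its first vertex. Every state in (5) has distribution $\mu$.

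**Lemma 6.** $q\sum_v\mathbb E\,|Y_v(s)\setminus Y_v(s_v^*)|\le C_{\rm swap}+C_{\rm tail}$.

*Proof.* Fix $v$. Since moves ignore the tables, $(s[v,y])_v^*=s_v^*[v,y]$ when both sides use the same random choice in $\mathrm{tail}_v$.

Let $y\in Y_v(s)\setminus Y_v(s_v^*)$. Then $z_v(y)=0$ in $s_v^*$ as well, so the definition of $Y_v$ gives $F(s_v^*[v,y])\ne F(s[v,y])$. Apply Lemma 5 with $\varphi(s)$ equal to the probability, over the tail move, that $F(s_v^*)\ne F(s)$. We obtain

$$q\,\mathbb E\,|Y_v(s)\setminus Y_v(s_v^*)|\le\Pr[s\text{ turns 1 at }v,\ F(s_v^*)\ne F(s)].$$

When the event on the right occurs, consider the first step of (5) at which the host changes. The state just before this step has host $F(s)$, so it also turns 1 at $v$. Take a union bound over the steps. Since each $s_i$ has distribution $\mu$, the right side is at most

$$\sum_{u:\,v0\preceq u}\Pr[s\text{ turns 1 at }v,\ F(\mathrm{swap}_u(s))\ne F(s)]+\Pr[F(\mathrm{tail}_v(s))\ne F(s)].$$

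Now sum over $v$. The last terms add up to $C_{\rm tail}$. For fixed $s$ and $u$, there is at most one test $v$ such that $v0\preceq u$ and $s$ turns 1 at $v$, because $v$ must be the longest common prefix of $u$ and the outcome of $F(s)$. Hence the remaining terms add up to at most $C_{\rm swap}$. ■

Fourth, we use the small value of the game. Write $s_v^\circ=\mathrm{head}_v(s)$, with a random choice independent of the one used for $s_v^*$.

**Lemma 7.** *If the game has value at most $t^{-2}$, then for every test $v$,*

$$q\,\Pr\big[s\text{ turns 0 at }v,\ \ F(s_v^\circ)=F(s),\ \ \mathrm{addr}_v(F(s),s)\in Y_v(s_v^*)\big]\le\frac1t.$$

*Proof.* Let $(a,b,a',m)$ be the link in position 0 of the row of $v$ in $s$. Make the random choices of the two moves in advance. For $\mathrm{head}_v$, draw for every vertex of $A$ a uniform link with that first vertex. For $\mathrm{tail}_v$, draw a uniform neighbor of every vertex of $B$. Let $\omega$ consist of these choices and all of $s$ except the link $(a,b,a',m)$. Then

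- $\omega$ is independent of $(a,b,a',m)$,
- $s_v^\circ$ is a function of $(\omega,a)$, and
- $s_v^*$ is a function of $\eta=(\omega,b,a',m)$.

For each $\omega$, define maps $X_\omega:A\to\Sigma$ and $d_\omega:A\to\mathbb F_p$ as follows. Suppose the state $s_v^\circ$ determined by $(\omega,a)$ turns 0 at $v$, and write $F(s_v^\circ)=(u,\alpha,\beta)$. Then $u$ sees $a$. Put $X_\omega(a)=\alpha(a)$, and let $d_\omega(a)$ be the sum of the terms with $j\ge1$ in the expression (2) for $\mathrm{addr}_v(F(s_v^\circ),s_v^\circ)$. For all other $a$, use fixed default values. Define

$$\xi=m\,\pi_{ab}(X_\omega(a))+d_\omega(a).$$

The states $s$ and $s_v^\circ$ have the same links in positions $j\ge1$. So on the event in the lemma, $\mathrm{addr}_v(F(s),s)=\xi$. It suffices to bound $\Pr[\xi\in Y_v(s_v^*)]$.

Given $\eta$, the set $Y_v(s_v^*)$ is fixed and $a$ is a uniform neighbor of $b$. Let $\nu_\eta$ be the conditional distribution of $\xi$. Then $\mathbb E\sum_y\nu_\eta(y)^2$ is the probability that two independent uniform neighbors $a_1,a_2$ of $b$ satisfy

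$$m\big(\pi_{a_1b}(X_\omega(a_1))-\pi_{a_2b}(X_\omega(a_2))\big)=d_\omega(a_2)-d_\omega(a_1).$$

For each fixed $\omega$, the coefficient of $m$ vanishes with probability at most $t^{-2}$, by (1). When it does not vanish, the equation holds with probability $1/p\le t^{-2}$, since $m$ is uniform and independent of $(\omega,b,a_1,a_2)$. Hence $\mathbb E\sum_y\nu_\eta(y)^2\le2t^{-2}$.

Since $s_v^*$ has distribution $\mu$, the Cauchy–Schwarz inequality and Lemma 5 give

$$\Pr[\xi\in Y_v(s_v^*)]=\mathbb E\sum_{y\in Y_v(s_v^*)}\nu_\eta(y)\le\Big(\mathbb E|Y_v(s_v^*)|\Big)^{1/2}\Big(\mathbb E\sum_y\nu_\eta(y)^2\Big)^{1/2}\le\frac{\sqrt{2h}}t.$$

Finally, $q\sqrt{2h}=\sqrt{2/h}\le1$. ■

**Lemma 8.** *If the game has value at most $t^{-2}$, every placement has cost at least $h-1$.*

*Proof.* If $\mathcal E_v$ occurs, then $F(s_v^\circ)\ne F(s)$, or $Y_v(s)\setminus Y_v(s_v^*)$ is nonempty, or the event of Lemma 7 occurs. Multiply the three probabilities by $q$ and sum over the at most $t$ tests. The definition of $C_{\rm head}$ and Lemmas 6 and 7 give

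$$q\sum_v\Pr[\mathcal E_v]\le C_{\rm head}+(C_{\rm swap}+C_{\rm tail})+1.$$

By Lemma 4, $C_{\rm table}+C_{\rm head}+C_{\rm tail}+C_{\rm swap}\ge h-1$. ■

### 4.5. Guests of height 1 with unit cost edges

**Lemma 9.** *In time $N^{h^{O(h)}}$ one can construct a positive integer $M$ and an MCCP instance whose optimum is $M$ times that of the instance in section 4.2. Its guest is a DAG of height 1 with unit cost edges, and its roots are free operators with two operands each.*

*Proof.* Let $\Delta_A$ and $\Delta_B$ be the degrees on the two sides of the game, and let $\Lambda=|B|\Delta_B^2p$ be the number of links. There are at most $\Lambda^{t^2}2^{pt}$ states and at most $t(|A||\Sigma|+1)^{t^2}p^{h^2}$ hosts. The total edge weight is at most $pt+3t$, and every edge weight is an integer multiple of $1/M$ for

$$M=\Lambda^{t^2}h^{pt+1}\Delta_A\Delta_B\,p.$$

The game has size $N^{O(\log t)}$, while $|\Sigma|,p\le t^{O(1)}$ and $t\le h^{O(h)}$. So all these quantities are at most $N^{h^{O(h)}}$, and the edges and candidate sets can be enumerated within that time.

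Make the states the leaves of a DAG. Replace each edge $ss'$ of weight $w$ by $Mw$ free operators, each having $s$ and $s'$ as operands through unit cost edges. Once the leaves are placed, the best host for such an operator costs 0 if its operands share a host, and 1 otherwise. The optimum is therefore multiplied by exactly $M$. ■

**Theorem 1.** *Consider MCCP, or equivalently MCP, with explicit candidate sets, on DAGs of height 1 with unit cost edges whose roots are free operators with two operands each. Given a 3SAT formula of size $N\ge2$ and an integer $h\ge2$, one can construct such an instance and a positive integer $M$ in deterministic time $N^{h^{O(h)}}$, so that*

$$\mathrm{OPT}\le M(h+7)/2\ \text{ if the formula is satisfiable},\qquad \mathrm{OPT}\ge M(h-1)\ \text{ otherwise}.$$

*Consequently, on these instances:*

(i) *for every fixed $\varepsilon\in(0,1)$, approximation within $2-\varepsilon$ is NP-hard;*

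(ii) *there is a constant $c$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, no polynomial-time algorithm achieves the ratio*

$$2-c\,\frac{\log\log\log n}{\log\log n}$$

*for all sufficiently large sizes $n$.*

*Proof.* The first statement combines Fact 1 with Lemmas 3, 8 and 9. An algorithm with ratio less than

$$\frac{2(h-1)}{h+7}=2-\frac{16}{h+7}$$

distinguishes the two cases. For (i), take a constant $h>16/\varepsilon$.

For (ii), fix an integer $\kappa$ such that the reduction takes time $O(N^{h^{\kappa h}})$. For large $N$, let $h$ be the largest integer with $h^{\kappa h}\le\log N$. Then $h=\Theta(\log\log N/\log\log\log N)$.

If necessary, add hosts that are candidates of no leaf until $n\ge N$. This does not change the optimum. Now $N\le n\le N^{O(\log N)}$, so $h=\Theta(\log\log n/\log\log\log n)$. For a sufficiently large constant $c$, the ratio in (ii) is thus less than $2-16/(h+7)$. A polynomial-time algorithm with that ratio would decide 3SAT in time $N^{O(\log N)}$. ■

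NOTE: If a single root pinned at the base station is required, join all operators to a new root by edges of cost zero. The height becomes 2 and the optimum is unchanged. Theorem 1 also holds for uniform metric labeling with finite assignment costs: give candidates cost zero, and give all other labels a cost greater than twice the total edge weight.

Table 1 compares Theorem 1 with the earlier bounds.

Table 1: Approximability of MCCP and MCP with explicit candidate sets.

| Guest | Result | Assumption | Source |
|---|---|---|---|
| Tree | Exact, in polynomial time | None | [3], Lemma 1 |
| General | Ratio 2 | None | [12] |
| General | No approximation scheme | P ≠ NP | [1, 6] |
| General | No ratio $2-\varepsilon$, for fixed $\varepsilon$ | P ≠ NP | [12, 13, 14] |
| Height 1, unit costs, several roots | No ratio $2-c\frac{\log\log\log n}{\log\log n}$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log N)})$ | Theorem 1 |

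## 5. Conclusions

Unless NP has quasi-polynomial time algorithms, the ratio 2 for minimum communication cost placement can be improved by at most $O(\log\log\log n/\log\log n)$. This holds already for collections of one-operator queries with shared operands of unit size.

We do not know whether this lower-order term is optimal. It is doubly logarithmic because the decision tree has size exponential in $h$, and the number of states is exponential in the size of the tree. It remains open whether a more succinct construction can exclude the ratio $2-(\log n)^{-\gamma}$ for some $\gamma>0$, and whether the bound in Theorem 1(ii) follows from P ≠ NP alone.
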